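# The Optimal Nash Gap of Meta-Learned Regret Minimization in Two-Player Gaussian Bayesian Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret minimizers need not approach a Nash equilibrium in general-sum games. Meta-learning tries to repair this by tuning their predictions to a distribution of games. We determine how far this can go for two-player Bayesian games with $N$ types and two actions per player. The utilities are Gaussian, independent across outcomes, and have correlation $\rho$ between the players.

For every $\rho\in[-1,1]$ we identify the optimal Nash gap $\gamma(\rho)$ as the value of a stochastic control problem that does not involve $N$. No algorithm with $o(N)$ rounds of regret feedback gets below $\gamma(\rho)-\epsilon$, except with exponentially small probability. Conversely, predictive counterfactual regret minimization with a suitable bounded predictor reaches $\gamma(\rho)+\epsilon$ with high probability, within a horizon independent of $N$.

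For $\rho\in[-1,0]$ we prove that $\gamma(\rho)=\Theta((1+\rho)^3)$. Thus adding independent Gaussian noise of relative size $\sigma\le 1$ to the zero-sum games of this family raises the optimal gap from zero to order $\sigma^6$.

## 1 Introduction

Computing a Nash equilibrium is PPAD-complete already for two players [7, 10]. Two-player zero-sum games are an exception. There, the average strategies of counterfactual regret minimization (CFR) converge to an equilibrium [26]. In other games, regret minimization guarantees only a coarse-correlated equilibrium.

Sychrovský et al. [24] proposed to close this gap by meta-learning. Predictive regret matching keeps its regret guarantee for any bounded predictions [13], so the predictor can be trained on a distribution of games [23]. They train it to reduce correlation between the players, and obtain small Nash gaps on several benchmarks. One of these is a zero-sum poker game perturbed to be general-sum. Their motivation is that worst-case hardness need not apply to a particular distribution.

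This raises three questions. What Nash gap would the best possible predictor reach? Is anything lost by using a short horizon and only the information available at one infostate? How does the answer change as a zero-sum game is perturbed?

In this work, we answer these questions for large two-player Bayesian games with binary actions and Gaussian utilities.

### 1.1 Related Work

Lower bounds for learning equilibria usually come from specially constructed games. This includes the impossibility theorem for uncoupled dynamics [18] and communication lower bounds [1, 16]. Tight matrix-vector lower bounds have recently been studied for zero-sum games [25]. These results do not identify what a learner tuned to a given distribution can achieve.

Galla and Farmer [14] studied random games with the same correlation parameter. They found chaos in one family of learning rules, and conjectured that some games are unlearnable by any rule. Garnier-Brun et al. [15] studied a binary-action model close to ours. Both works analyze particular dynamics, using simulation and statistical physics.

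Our proofs build on the theory of first-order methods for random problems. The Gaussian conditioning and the correction terms in our predictor come from approximate message passing [2, 3]. Conditioning has also given lower bounds for estimation [6, 22]. Our control problem is inspired by incremental message passing for spin glasses [12, 21], whose optimality among Lipschitz algorithms was proved by Huang and Sellke [19]. Those works optimize one objective, whereas we must satisfy two players' best-response conditions at once.

Regret feedback multiplies each player's utility matrix on one side only. The cost of lacking the transpose is known for linear systems [11]. One step of our analysis is modelled on Gordon's min-max comparison [17], which Cosson and Massoulié [8] applied to random zero-sum games.

### 1.2 Main Contribution

Theorem 1 characterizes the optimal Nash gap $\gamma(\rho)$ for every correlation $\rho$. Its lower bound covers centralized algorithms with unlimited computation and up to $cN$ rounds. Its upper bound uses a predictor that sees one infostate and runs for a number of rounds independent of $N$. In these games, local short-horizon prediction is therefore asymptotically optimal among all sublinear-round algorithms.

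Theorem 2 determines $\gamma(\rho)$ up to absolute constants for $\rho\in[-1,0]$: it is of order $(1+\rho)^3$. Arbitrarily close to zero-sum, no predictor drives the gap to zero in sublinearly many rounds. The best predictor nevertheless does much better than the standard perturbation bound, which is of order $(1+\rho)^{1/2}$.

To our knowledge, neither the optimal gap nor this exponent was known. We prove that optimal predictors exist, and make no claim that gradient-based training finds them.

## 2 Preliminaries

For vectors in $\mathbb R^N$ we use the normalized inner product $\langle x,y\rangle=\frac1N\sum_i x_iy_i$ and its norm $\|\cdot\|$. For random variables, $\|\cdot\|$ is the $L^2$ norm. The function $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$.

### 2.1 Games

A game from the distribution $\mathcal G(N,\rho)$ is played as follows. Chance gives the players independent uniform types $i,j\in[N]$. Each player sees only their own type and chooses an action in $\{-1,1\}$. At each of the $4N^2$ terminals, the two utilities are centered jointly Gaussian variables with variances $4N$ and correlation $\rho$. Different terminals are independent. The case $\rho=-1$ is zero-sum, and $\rho=1$ is common-interest.

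A **strategy profile** is a pair $x,y\in[-1,1]^N$ listing the expected action of each type. Expand the utilities in the constant function, the two actions, and their product. Up to terms that the respective player cannot influence, the expected utilities are $\langle x,h\rangle$ and $\langle y,h'\rangle$, where the **fields** are
$$h=a+Ay,\qquad h'=a'+B^\top x .$$
Here $a,a'$ are independent standard Gaussian vectors. The pairs $(A_{ij},B_{ij})$ are i.i.d., with variances $1/N$ and correlation $\rho$. The matrices $(A,B)$ are independent of all other coefficients of the expansion.

Except with probability $e^{-\Omega(N)}$, we have $\|a\|,\|a'\|\le2$ and $\|A\|_{\rm op},\|B\|_{\rm op}\le3$. We use these bounds without further comment.

Let $\ell(x,h)=|h|-xh\ge0$. The largest gain from a unilateral deviation is
$$\mathrm{NashGap}(x,y)=\max\Big\{\tfrac1N\sum_i\ell(x_i,h_i),\ \tfrac1N\sum_j\ell(y_j,h'_j)\Big\}.$$
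With our scaling, uniform play has a gap tending to $\sqrt{2/\pi}$.

### 2.2 Regret Minimization

Each type is an infostate. At step $t$, **predictive regret matching** plays proportionally to $[\mathbf R^{t-1}+\mathbf p^t]^+$, where $\mathbf R^{t-1}$ is the cumulative regret and $\mathbf p^t$ is a prediction. We measure regrets conditionally on the type. The two instantaneous regrets at type $i$ differ by $2h_i$, so they reveal its current field.

### 2.3 Connection Between Games and Regret Minimization

A **$T$-round algorithm** is given every coefficient of the game other than $A$ and $B$. In round $t$ it chooses $x^t,y^t\in\mathbb R^N$ and observes $Ay^t$ and $B^\top x^t$. Afterwards it outputs a strategy profile. It may be randomized, may depend on $N$ and $\rho$, and has unlimited computation.

This feedback determines all counterfactual rewards. The model therefore includes CFR and its predictive variants, with any predictor trained by any meta-loss. Alternating updates cost a factor of two in $T$. After $N$ rounds an algorithm can know the whole game, and hence an exact equilibrium.

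## 3 Meta-Learning Framework

### 3.1 Local Predictors

A **local predictor** computes a bounded prediction from the regret history of one infostate and an embedding of that infostate. The embedding contains the player's index and finitely many independent random numbers. All infostates use the same function. This is the information structure of [24], with an arbitrary function in place of the recurrent network. We call the resulting algorithm predictive CFR. Its output is the average strategy profile.

### 3.2 The Optimal Meta-Objective

We now describe a single type of one player in the large-game limit.

A **schedule** is a continuous map $P$ from $[0,1]$ to positive semidefinite $2\times2$ matrices that is nonincreasing in the semidefinite order and has $P(1)=0$. Below, times $\theta$ range over the rationals in $[0,1]$.

**Definition.** Let $P,Q$ be schedules. A **$(P,Q)$-response** consists of a filtration $(\mathcal F_\theta)$, an $\mathcal F_0$-measurable $a\sim\mathcal N(0,1)$, an adapted process $(z_\theta,v_\theta)$ starting at zero, and an $\mathcal F_1$-measurable pair $w=(x,s)$ with $|x|\le1$, satisfying the following.

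- **(R1)** For $\theta<\theta'$, the increment $(z,v)_{\theta'}-(z,v)_\theta$ is $\mathcal N(0,Q(\theta)-Q(\theta'))$ and independent of $\mathcal F_\theta$.
- **(R2)** $\mathbb Ex^2=P_{11}(0)$, $\mathbb E[xs]=P_{12}(0)$ and $\mathbb Es^2\le P_{22}(0)$. For every $\theta$, $\mathbb E\operatorname{Cov}(w\mid\mathcal F_\theta)\preceq P(\theta)$.
- **(R3)** For every $\theta$, $\mathbb E[xz_\theta]=Q_{12}(0)-Q_{12}(\theta)$ and $\mathbb E[xv_\theta]=Q_{22}(0)-Q_{22}(\theta)$.

Its field is $h=a+z_1+\rho s$, and its gap is $\mathbb E\,\ell(x,h)$.

Informally, $z$ is the Gaussian part of the field, and $\rho s$ is the part the player can steer through the correlation of $A$ and $B$. The process $v$ is the linear part of $x$, which determines how far the opponent can steer. The matrix $P(\theta)$ measures how much of $w$ has not yet been queried. Condition (R2) says that a player can query only what they already know.

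An **admissible pair** is a $(P,Q)$-response together with a $(Q,P)$-response. Define
$$\gamma(\rho)=\inf_{\text{admissible pairs}}\ \max\{\text{gap of the first response},\ \text{gap of the second response}\}.$$

**Theorem 1.** *Fix $\rho\in[-1,1]$ and $\epsilon>0$, and draw the game from $\mathcal G(N,\rho)$.*

*(i) There is $c>0$ such that, for $N\ge1/c$, every algorithm with at most $cN$ rounds has $\mathrm{NashGap}\ge\gamma(\rho)-\epsilon$ with probability at least $1-e^{-cN}$.*

*(ii) There are a horizon and a local predictor, both independent of $N$, for which predictive CFR has $\mathrm{NashGap}\le\gamma(\rho)+\epsilon$ with probability tending to one as $N\to\infty$.*

The proof is in Appendix A. The round complexity thus has a sharp threshold in the accuracy. A fixed target above $\gamma(\rho)$ takes $O(1)$ rounds, and a fixed positive target below it takes $\Theta(N)$.

## 4 Games Close to Zero-Sum

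Take a game from $\mathcal G(N,-1)$. Add to each utility independent Gaussian noise whose standard deviation is $\sigma$ times that of the utility, and rescale. The result is a game from $\mathcal G(N,\rho)$ with $1+\rho=\sigma^2/(1+\sigma^2)$. Treating the noise as an arbitrary perturbation shows that CFR reaches a gap of $O(\sigma)$. For $\sigma\le1$, the optimum is of order $\sigma^6$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that*
$$c\,(1+\rho)^3\le\gamma(\rho)\le C\,(1+\rho)^3\qquad\text{for all }\rho\in[-1,0].$$
*Moreover, $\gamma$ is $2$-Lipschitz on $[-1,1]$, so it is also positive on an interval to the right of $0$.*

The proof is in Appendix B. The exponent has a simple explanation. In a zero-sum game, a type's equilibrium strategy is a clipped linear function of its Gaussian signal. Uncertainty passed between the players is then exactly preserved by the types that mix. The perturbation amplifies this uncertainty by a factor $1+\Theta(\delta)$, where $\delta=1+\rho$.

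To offset the amplification, the learner rounds the corners of the clipped function over a width of order $\delta$. This affects a $\Theta(\delta)$ fraction of types. Each has a field of size $O(\delta)$ and misplaces probability $O(\delta)$, for a total cost of $O(\delta^3)$. The lower bound shows that no other use of the feedback is cheaper.

## 5 Conclusion

For Gaussian Bayesian games with two players and binary actions, we characterized the best Nash gap attainable from sublinearly many rounds of regret feedback. Bounded local predictions come arbitrarily close to it at a horizon independent of the game size. For nonpositive correlation, the optimal gap is cubic in $1+\rho$.

**Future Work.** We do not have a closed form for $\gamma$, and we do not know whether it vanishes on an interval just below $\rho=1$. Games with more players or several betting rounds are not covered. It would also be useful to compare trained predictors with the optimum identified here.

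## A Proof of Theorem 1

We first decompose the feedback into Gaussian noise and a correction. We then extract an admissible pair from any sequence of sublinear algorithms. Finally, we turn an admissible pair into a predictor. We use standard facts on concentration [4], weak convergence [5] and Gaussian matrices [9].

### A.1 Decomposing the Feedback

Consider an algorithm with $T\le N$ rounds. Before round $t$, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$, such that $y^t\in\operatorname{span}(e_1,\dots,e_t)$. Choose $e'_t$ in the same way for $x^t$. We answer with $Ae_t$ and $B^\top e'_t$, from which the original feedback can be recovered.

**Lemma 3.** *There are standard Gaussian vectors $g_t,g'_t$, independent of each other and of everything known before round $t$, which together with that knowledge determine the answers in round $t$. If $T=o(N)$, then for each $\eta>0$ the following hold except with probability $e^{-\Omega(N)}$. The Gram matrices of $(g_t)$ and $(g'_t)$ are within $\eta$ of the identity in operator norm. For all $y\in\operatorname{span}(e_t)$ and $x\in\operatorname{span}(e'_t)$ of norm at most one,*
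$$\Big\|Ay-\sum_t\langle y,e_t\rangle g_t-\rho\sum_t\langle y,g'_t\rangle e'_t\Big\|\le\eta,\qquad
\Big\|B^\top x-\sum_t\langle x,e'_t\rangle g'_t-\rho\sum_t\langle x,g_t\rangle e_t\Big\|\le\eta .$$

*Proof.* Let $\Pi_t,\Pi'_t$ project onto the first $t$ vectors of the two sequences, and let $\bar\rho=\sqrt{1-\rho^2}$. Reveal $Ae_t$ first and $B^\top e'_t$ second.

The law of $(A,B)$ is invariant under a common orthogonal change of basis on either side, and each direction is a function of earlier information. Conditional laws can therefore be computed entry by entry in these bases. If an entry's partner in the other matrix is known, its mean is $\rho$ times that partner, and its standard deviation is multiplied by $\bar\rho$. Other unrevealed entries are unaffected. Hence
$$Ae_t=\rho\,\Pi'_{t-1}Be_t+g_t-(1-\bar\rho)\Pi'_{t-1}g_t,\qquad
B^\top e'_t=\rho\,\Pi_tA^\top e'_t+g'_t-(1-\bar\rho)\Pi_tg'_t,$$
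with fresh standard Gaussians $g_t,g'_t$. If $\bar\rho=0$, their unused components are sampled independently.

In particular, $\langle e'_k,Be_t\rangle=\langle g'_k,e_t\rangle$ for $k<t$, and $\langle e'_k,Ae_t\rangle=\langle g_t,e'_k\rangle$ for $k\ge t$. Substituting, each norm in the lemma is at most the sum of the operator norms of the triangular arrays
$$(\langle g_t,e'_k\rangle)_{k<t}\qquad\text{and}\qquad(\langle g'_k,e_t\rangle)_{t\le k}.$$
In these arrays, each Gaussian vector is paired only with orthonormal vectors chosen before it. Their entries are thus independent $\mathcal N(0,1/N)$ variables. Each norm is at most $2\sqrt{T/N}+u$, except with probability $e^{-Nu^2/2}$. The Gram bound is the standard singular value estimate for an $N\times T$ Gaussian matrix. ∎

### A.2 Sublinear Algorithms Yield Admissible Pairs

Suppose (i) fails. Then, along a sequence $N\to\infty$, there are algorithms with $T=o(N)$ and events $E_N$ of probability $e^{-o(N)}$ on which $\mathrm{NashGap}<\gamma(\rho)-\epsilon$. Add a last round that queries the output $(x,y)$. Define
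$$p_t=(\langle x,e'_t\rangle,\langle y,g'_t\rangle),\qquad q_t=(\langle y,e_t\rangle,\langle x,g_t\rangle).$$
Write $\sum_tp_te'_t=(x,s)$. By Lemma 3, $h$ is within $\eta$ of $a+\sum_tq_{t,1}g_t+\rho s$. The array $(p,q)$ lies in the ball of radius $3$ in $\mathbb R^{4T}$. For fixed $\eta$, this ball has an $\eta$-net of size $e^{o(N)}$.

**Processes for a fixed net point.** Use independent Brownian bridges to form Brownian motions $W,W'$ in $\mathbb R^N$ whose increments on $[t-1,t]$ are $g_t,g'_t$. Let $\mathcal H_u$ be generated by the algorithm's initial information and these motions up to time $u$. The vectors $e_t,e'_t$ are $\mathcal H_{t-1}$-measurable. For a deterministic net point $(\tilde p,\tilde q)$, set
$$P[u]=\int_u^T\tilde p_{\lceil r\rceil}\tilde p_{\lceil r\rceil}^\top\,dr,\qquad Q[u]=\int_u^T\tilde q_{\lceil r\rceil}\tilde q_{\lceil r\rceil}^\top\,dr .$$
Choose a nondecreasing $u(\theta)$, with $u(0)=0$ and $u(1)=T$, along which $\operatorname{tr}(P+Q)$ decreases linearly. Then $P(\theta)=P[u(\theta)]$ and $Q(\theta)=Q[u(\theta)]$ are $9$-Lipschitz schedules. Define the pairs of vectors
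$$(z,v)_\theta=\int_0^{u(\theta)}\tilde q_{\lceil r\rceil}\,dW(r),\qquad m_\theta=\sum_{t\le\lceil u(\theta)\rceil}\tilde p_te'_t .$$
Both are $\mathcal H_{u(\theta)}$-measurable. Given $\mathcal H_{u(\theta)}$, the coordinates of $(z,v)_{\theta'}-(z,v)_\theta$ are i.i.d. $\mathcal N(0,Q(\theta)-Q(\theta'))$. Define the second player's processes symmetrically.

**Tests.** Each of the following holds except with probability $e^{-\Omega(N)}$.

1. Let $f$ be a bounded continuous function of finitely many of $a$, $(z,v)_{\theta''}$ and $m_{\theta''}$, with $\theta''\le\theta$. Let $f'$ be a bounded continuous function of the increment from $\theta$ to $\theta'$. The coordinate average of $f\cdot(f'-\mathbb Ef')$ has absolute value at most $\eta$. This is Hoeffding's inequality, conditionally on $\mathcal H_{u(\theta)}$.
2. The coordinate average of a given bounded continuous function of $a$ is within $\eta$ of its mean. Also $\|z_\theta\|,\|v_\theta\|\le6$.
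3. The inner products of $x$ with the bridge parts of $z_\theta,v_\theta$ have absolute value at most $\eta$. Here we use that the bridges are independent of $x$.

Fix countable families of test functions that determine the relevant laws. By a union bound, any finite list of tests holds for all net points and both players, except with probability $e^{-\Omega(N)}$. This is smaller than $\Pr(E_N)$ for large $N$. We can therefore choose outcomes in $E_N$ that satisfy Lemma 3 and a growing list of tests, with $\eta\to0$ slowly.

**The limit.** At each chosen outcome, use the net point nearest to $(p,q)$. Along a subsequence the schedules converge uniformly, by Arzelà–Ascoli. All vectors have bounded norm, so along a further subsequence the empirical law of the coordinates of
$$\big(a,\ x,\ s,\ h,\ ((z,v)_\theta,m_\theta)_\theta\big)$$
converges weakly. In the limit, let $\mathcal F_\theta$ be generated by $a$ and the processes up to $\theta$. Then $h=a+z_1+\rho s$ and $(x,s)=m_1$. The first two tests give $a\sim\mathcal N(0,1)$ and (R1).

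Before the limit, the Gram matrix of $(x,s)$ is $P(0)+o(1)$. That of $(x,s)-m_\theta$ is $P[\lceil u(\theta)\rceil]+o(1)\preceq P(\theta)+o(1)$. Since $x$ is bounded, $x^2$ and $xs$ are uniformly integrable. Lower semicontinuity gives the remaining inequalities in (R2), because conditional expectation is the best $L^2$ predictor.

By the third test and $\langle x,g_t\rangle=q_{t,2}$,
$$\langle x,(z,v)_\theta\rangle=\int_0^{u(\theta)}\tilde q_{\lceil r\rceil}\,q_{\lceil r\rceil,2}\,dr+o(1).$$
This is the second column of $Q(0)-Q(\theta)$, up to $o(1)$, which gives (R3).

The same argument applies to the second player with the schedules exchanged. Since $\ell$ is continuous and nonnegative, both limiting gaps are at most $\gamma(\rho)-\epsilon$. This contradicts the definition of $\gamma$ and proves (i). ∎

### A.3 Admissible Pairs Yield Predictors

The next lemma turns (R2) into a sequence of queries. It is a finite form of an interpolation principle for nest algebras [20], which we prove directly.

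**Lemma 4.** *Take a $(P,Q)$-response with $\mathbb Es^2=P_{22}(0)$. Let $0=\theta_0<\dots<\theta_L=1$ satisfy $P_l:=P(\theta_l)-P(\theta_{l+1})\preceq\eta I$. After adding independent variables to $\mathcal F_0$, there are $\mathcal F_{\theta_l}$-measurable $d_l\in\mathbb R^2$, for $0\le l<L$, such that*
$$\mathbb E[d_ld_k^\top]=\mathbf 1_{l=k}P_l,\qquad \mathbb E\Big|w-\sum_ld_l\Big|^2\le8\eta .$$

*Proof.* Let $w_0$ be $w$ plus an independent, $\mathcal F_0$-measurable $\mathcal N(0,\eta I)$ variable. We maintain that $w_l=w_0-\sum_{k<l}d_k$ is orthogonal to the earlier $d_k$ and has second moment matrix $P(\theta_l)+\eta I$.

Let $m=\mathbb E[w_l\mid\mathcal F_{\theta_l}]$ and $S=\mathbb E[mm^\top]$. By (R2), $S\succeq\eta I\succeq P_l$. Let $d_l$ be $P_lS^{-1}m$ plus a fresh centered Gaussian with covariance $P_l-P_lS^{-1}P_l\succeq0$. Then $d_l$ is orthogonal to the earlier $d_k$, and
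$$\mathbb E[d_ld_l^\top]=\mathbb E[w_ld_l^\top]=P_l .$$
This preserves the invariant. Finally, $w_L$ has second moment matrix $\eta I$, which gives the error bound. ∎

Fix $\eta>0$ and an admissible pair with gaps at most $\gamma(\rho)+\eta$. We may assume $\mathbb Es^2=P_{22}(0)$. To arrange this, add to $s$ an independent, centered, $\mathcal F_0$-measurable variable with the missing variance and arbitrarily small $L^1$ norm. Do the same for the second player, and apply Lemma 4 to both on a common grid.

**A finite scheme.** Let $T=2L$. Diagonalizing $P_l$, write $d_l=\sum_{t\in\{2l+1,2l+2\}}p_t\varphi_t$, with orthonormal random variables $\varphi_t$ and deterministic $p_t\in\mathbb R^2$. If $P_l$ is singular, pad with independent Gaussians having $p_t=0$. Write the second player's variables likewise as $\sum q_t\varphi'_t$.

Represent the increment of $(z,v)$ on $[\theta_l,\theta_{l+1}]$ as $\sum q_tg_t$ over the same two indices, with independent standard normals $g_t$. Use a fresh one when $q_t=0$. Define $g'_t$ symmetrically. The nonzero coefficient vectors in each block are linearly independent, so (R3) gives
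$$\mathbb E[xg_t]=q_{t,2},\qquad \mathbb E[yg'_t]=p_{t,2}.\tag{1}$$

By sampling from conditional distributions with a finite-dimensional seed $U$, we can realize $\varphi_t$ as a function of $(U,a,g_1,\dots,g_{t-1})$. We can realize $x$ as a function of $(U,a,g_1,\dots,g_T)$. Approximate these functions in $L^2$ by bounded Lipschitz ones, keeping $|x|\le1$, and apply Gram–Schmidt to the $\varphi_t$. The additional errors, including those in (1), can be made arbitrarily small. Therefore
$$\bar h=a+\sum_tq_{t,1}g_t+\rho\sum_tp_{t,2}\varphi_t\quad\text{satisfies}\quad\mathbb E\,\ell(x,\bar h)\le\gamma(\rho)+O(\sqrt\eta).\tag{2}$$
Also $\|y-\sum_tq_{t,1}\varphi'_t\|=O(\sqrt\eta)$. The symmetric statements hold for the other player.

**Running the scheme.** One round of uniform play reveals $a$ and $a'$. Then compute, coordinatewise with independent seeds,
$$\hat x_t=\varphi_t(U,a,\hat g_1,\dots,\hat g_{t-1}),\qquad
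\hat g_t=A\hat y_t-\rho\sum_{k<t}\mathbb E[g'_k\varphi'_t]\,\hat x_k ,$$
and symmetrically $\hat y_t,\hat g'_t$. The queries are bounded, so they can be played as strategies after division by a constant. Compute the final strategies from the functions representing $x$ and $y$.

Now let $e_t,e'_t,g_t,g'_t$ denote the vectors of Lemma 3 for these $T$ rounds. We claim that $\|\hat x_t-e'_t\|$, $\|\hat y_t-e_t\|$, $\|\hat g_t-g_t\|$ and $\|\hat g'_t-g'_t\|$ tend to zero in probability.

Assume this before round $t$. By Lipschitz continuity, $\hat x_t$ is close to $\varphi_t(U,a,g_1,\dots,g_{t-1})$, which has i.i.d. coordinates. By the law of large numbers the queries are asymptotically orthonormal, so $\hat x_t-e'_t\to0$ in norm. Likewise $\hat y_t-e_t\to0$, and $\langle e_t,g'_k\rangle\to\mathbb E[g'_k\varphi'_t]$, which is zero for $k\ge t$. Lemma 3 now gives $\hat g_t-g_t\to0$, and symmetrically $\hat g'_t-g'_t\to0$. This proves the claim.

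The final $y$ is within $O(\sqrt\eta)$ of $\bar y=\sum_tq_{t,1}\hat y_t$, and
$$A\bar y=\sum_tq_{t,1}g_t+\rho\sum_k\mathbb E\Big[g'_k\sum_tq_{t,1}\varphi'_t\Big]\hat x_k+o(1).$$
By (1) and Bessel's inequality, the bracketed expectations are within $O(\sqrt\eta)$ of $(p_{k,2})_k$ in Euclidean norm. Thus the final field is within $O(\sqrt\eta)$ of the coordinatewise version of $\bar h$. By (2) and its counterpart, the final profile has gap at most $\gamma(\rho)+O(\sqrt\eta)$ with probability tending to one.

**Implementation by predictions.** Repeat the final profile for $\lceil(T+1)/\eta\rceil$ rounds, so that the average profile is within $O(\eta)$ of it. Every strategy used is a Lipschitz function of the type's own past fields and seed.

To make a type play a distribution $\boldsymbol\sigma^t$, predict $\mathbf p^t=\boldsymbol\sigma^t-\mathbf R^{t-1}$. Truncate this prediction to $[-\Lambda,\Lambda]^2$. The cumulative regrets have normalized norm $O(t)$, so truncation affects an $O(t^2/\Lambda^2)$ fraction of types. The horizon is fixed and the rules are Lipschitz, so its effect on the output vanishes as $\Lambda\to\infty$, uniformly in $N$. Choosing $\eta$ small and then $\Lambda$ large proves (ii). ∎

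## B Proof of Theorem 2

We first construct the optimal-order response. We then treat $\rho=0$. For negative $\rho$, we show that a pair with small gaps is close to a clipped Gaussian pair, and apply (R2) to its last fluctuations.

Throughout, $\kappa=-\rho$ and $\delta=1-\kappa$. The letters $c,C$ denote positive absolute constants that may change. For an admissible pair, primes refer to the second response, whose strategy is $y$. We write
$$z=z_1,\quad v=v_1,\quad G=a+z,\quad G_\theta=a+z_\theta,\quad X(\theta)=P_{11}(\theta),\quad Y(\theta)=Q_{11}(\theta),$$
$$r=\|x\|,\qquad r'=\|y\|=\|z\|,\qquad \nu=\|v\|,\qquad \nu'=\|v'\| .$$
By (R3), $\nu'^2=\mathbb E[yv']\le r'\nu'$. Hence $\|s\|\le\nu'\le r'\le1$. The admissible pairs do not depend on $\rho$, and $\ell$ is $2$-Lipschitz in $h$. It follows that $\gamma$ is $2$-Lipschitz.

### B.1 The Upper Bound

The zero schedules give $\gamma\le1$. By this and continuity, it suffices to treat small $\delta>0$. Let $\tau=C_0\delta\le1/2$, where $C_0\ge1$ is chosen below. Let $f(u)$ be the average of $\operatorname{clip}$ over $[u-\tau,u+\tau]$. Then $0\le f'\le1$, and $f=\operatorname{clip}$ outside the $\tau$-neighborhoods of $\pm1$.

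Let $Z\sim\mathcal N(0,1)$. The equation
$$k^2\big(1+\mathbb Ef(Z/k)^2\big)=\kappa\,\mathbb Ef'(Z/k)$$
has a solution $k\in[1/20,1]$. Indeed, its left side is smaller at $1/20$ and larger at $1$. Put $q=\mathbb Ef(Z/k)^2$, $b=k\sqrt{1+q}$ and $\mu=b/\kappa$.

Let $z_\theta$ be a Brownian motion with variance $q\theta$. For both players take
$$v_\theta=\mu z_\theta,\quad x=f(G/b),\quad s=\mu x,\quad P(\theta)=Q(\theta)=(1-\theta)\,q\begin{pmatrix}1&\mu\\ \mu&\mu^2\end{pmatrix}.$$
Condition (R1) and the moment identities in (R2) are immediate. Since $\mathbb Ef'(G/b)/b=\mu$, Gaussian integration by parts gives (R3).

Near $\pm1$, we have $f'\in[1/4,3/4]$ on intervals of length $\tau$. Thus $\mathbb E[f'(1-f')]\ge c\tau$, where $f'$ is evaluated at $G/b$. For $C_0\ge1/c$,
$$\mathbb E[f'^2]\le\mathbb Ef'-\delta\le\kappa\,\mathbb Ef'=b^2 .$$
The Gaussian Poincaré inequality gives $\mathbb E\operatorname{Var}(x\mid\mathcal F_\theta)\le(1-\theta)q$, which completes (R2).

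The field is $h=G-bx$, and it never has the opposite sign to $x$. The loss $\ell(x,h)$ vanishes unless $G/b$ is within $\tau$ of $\pm1$. That event has probability $O(\tau)$, and on it $|h|$ and $1-|x|$ are both $O(\tau)$. The gap is therefore $O(\tau^3)$. ∎

### B.2 Independent Utilities

We show that $\gamma(0)>0$. Here $h=G$. Fix a small constant $\tau>0$. If $\|x\|\le2\tau$, the first gap is at least $\sqrt{2/\pi}-3\tau$. Otherwise choose $\theta$ with $\max\{X(\theta),Y(\theta)\}\in[\tau^2,2\tau^2]$. By symmetry, assume that the maximum is $Y(\theta)$.

Let $m=\mathbb E[x\mid\mathcal F_\theta]$. The event $|G_\theta|\le\tau$ has probability at least $c\tau$. On it, with conditional probability at least $c$, we have $|h|\ge\tau$ and $mh\le0$. In that case, either $x\operatorname{sign}h\le1/2$ or $|x-m|\ge1/2$. Either way,
$$\ell(x,h)+\tau(x-m)^2\ge\tau/4 .$$
Taking expectations and using (R2), the gap is at least $c\tau^2-2\tau^3$. This is positive for small $\tau$.

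By the Lipschitz bound, $\gamma(\rho)\ge\gamma(0)/2$ for $|\rho|\le\kappa_0:=\gamma(0)/4$. It remains to treat $\kappa\in[\kappa_0,1]$.

### B.3 Negative Correlation

Fix an admissible pair with both gaps at most $\epsilon>0$. We may assume that $\epsilon$ is below a sufficiently small absolute constant, since otherwise the claimed lower bound holds.

**Lemma 5.** *There are $b\in[c,C]$ and a variable $G^*$, equal to $a$ plus a multiple of $v$ and distributed as $G$, with the following properties. Let*
$$\phi=\operatorname{clip}(G/b),\quad \psi=\operatorname{clip}(G^*/b),\quad h_0=G-b\phi,\quad D=|h-h_0|+|x-\psi| .$$
*Then $\mathbb ED^2\le C\epsilon$ and $\|G-G^*\|\le C\epsilon^{1/3}$. Moreover, $r\ge c$. The same holds for the second player.*

*Proof.* Since $\|s\|\le r'$,
$$\mathbb E[hG]\ge1+r'^2-r'\sqrt{1+r'^2}\ge1/2 .$$
Together with $\|h\|\le3$ and the Gaussian tail of $G$, this gives $\mathbb E|h|\ge c$. Then $3r\ge\mathbb E[xh]\ge c-\epsilon$. So $r\ge c$, and likewise $r'\ge c$.

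Set $G^*=a+r'v/\nu$, or $G^*=G$ if $\nu=0$, a case we exclude below. Choose $b\ge0$ with $\|\operatorname{clip}(G/b)\|=r$, where $b=0$ means the sign function. Then $b\le\sqrt2/r\le C$. By Cauchy–Schwarz,
$$\alpha=r'\nu-Q_{12}(0)\ge0,\qquad \alpha'=r\nu'-P_{12}(0)\ge0 .$$
By (R3), $\mathbb E[xG^*]=\mathbb E[xG]+\alpha$. Also $\mathbb E[\phi G]=\mathbb E[\psi G^*]$ and $\mathbb E[xs]=r\nu'-\alpha'$. Substituting $h=G-\kappa s$ gives the identity
$$\mathbb E\,\ell(x,h)=\mathbb E\,\ell(\phi,h)+\mathbb E[(\psi-x)G^*]+\kappa\big(r\nu'-\mathbb E[\phi s]\big)+\alpha-\kappa\alpha'.\tag{3}$$
The first and third terms on the right are nonnegative. Since $\|x\|=\|\psi\|$, the second equals
$$\mathbb E\big[|x-\psi|\,(|G^*|-b)_+\big]+\tfrac b2\|x-\psi\|^2\ge0.\tag{4}$$
Add (3) to its counterpart for the second player. The remaining terms sum to $(1-\kappa)(\alpha+\alpha')\ge0$. Hence each of the first three terms is at most $2\epsilon$.

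Expression (4) gives $\|x-\psi\|^2\le C\sqrt\epsilon$. For this, use its second term if $b\ge\sqrt\epsilon$, and its first term on $\{|G^*|>2\sqrt\epsilon\}$ otherwise. Now $r'\nu=\mathbb E[x(G^*-a)]$, while
$$\mathbb E[\psi(G^*-a)]=\frac{r'^2}{1+r'^2}\,\math\mathbb E[\psi G^*]\ge c .$$
Therefore $\nu\ge c$, and likewise $\nu'\ge c$.

Put $\lambda=\nu'/r\in[c,C]$. The third term of (3) gives
$$\|s-\lambda\phi\|^2\le2\lambda\big(r\nu'-\mathbb E[\phi s]\big)\le C\epsilon .$$
So $\hat h=G-\kappa\lambda\phi$ is within $C\sqrt\epsilon$ of $h$, and $\mathbb E\,\ell(\phi,\hat h)\le C\sqrt\epsilon$.

If $b<\kappa\lambda/2$, then $\ell(\phi,\hat h)\ge\kappa\lambda/2$ on the event $\{\kappa\lambda/2<|G|<3\kappa\lambda/4\}$. This event has probability at least $c$, a contradiction. Thus $b\ge c$.

On $\{|G|<b/2\}$ we have $\ell(\phi,\hat h)\ge|b-\kappa\lambda|\,|\phi|/2$. Hence $|b-\kappa\lambda|\le C\sqrt\epsilon$, and so $\|h-h_0\|^2\le C\epsilon$. Since $b\ge c$, expression (4) also gives $\|x-\psi\|^2\le C\epsilon$. This proves the bound on $D$.

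Finally, let $t=\|G-G^*\|\le2$. The Gaussians $(G+G^*)/2$ and $(G-G^*)/2$ are independent, and the first has variance in $[1,2]$. With probability at least $ct$, the first is within $t$ of $b$ and the second is at least $2t$. On this event, $h_0\ge t$ and $1-\psi\ge ct$. Then either $D\ge ct$ or $\ell(x,h)\ge ct^2$, with a smaller $c$. It follows that
$$ct^3\le\mathbb E[D^2+\ell(x,h)]\le C\epsilon .\qquad∎$$

Let $\tau=L\epsilon^{1/3}$, where $L$ is a sufficiently large absolute constant. Choose $\theta$ with
$$\max\{X,Y\}\in[\tau^2,2\tau^2],\qquad X:=X(\theta),\quad Y:=Y(\theta).$$
Define the normalized remaining increments
$$\zeta=\frac{z-z_\theta}{\sqrt Y},\qquad \xi=\frac{v-v_\theta}{\sqrt{Q_{22}(\theta)}},$$
taking either to be zero if its denominator vanishes.

Both $X$ and $Y$ are at least $c\tau^2$. To see this, suppose by symmetry that $Y\ge\tau^2$. Lemma 5 gives $\|x-\phi\|\le C\epsilon^{1/3}$. By (R2) and Gaussian integration by parts,
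$$\sqrt X\ge\mathbb E[x\zeta]\ge\sqrt Y\,\Pr(|G|<b)/b-C\epsilon^{1/3}\ge c\tau,$$
provided $L$ is large enough.

Let $M=\{|G_\theta|<b\}\in\mathcal F_\theta$ and $m=\Pr(M)\ge c$. This is the event that the type is predicted to mix. Define
$$F=|h|\,\mathbf 1_M+|x-\operatorname{sign}G_\theta|\,\mathbf 1_{M^c}.$$
The variable $F$ measures the failure to be indifferent on $M$ and pure outside $M$.

**Lemma 6.** $\mathbb E[F(|\zeta|+|\xi|)]\le C\tau^2$.

*Proof.* Put $\Gamma=1+|\zeta|+|\xi|+|G-G^*|/\tau$. It has bounded moments and is independent of $a$. The variables $G,G^*,G_\theta$ differ pairwise by at most $3\tau\Gamma$. Let $d=\big||G|-b\big|$ and $K=\{d\le6\tau\Gamma\}$. Integrating over $a$ first gives $\mathbb E[\Gamma^2\mathbf 1_K]\le C\tau$.

On $K$ we have $F\le D+C\tau\Gamma$. By Cauchy–Schwarz,
$$\mathbb E[F\Gamma\mathbf 1_K]\le C\sqrt{\epsilon\tau}+C\tau^2\le C\tau^2 .$$

Outside $K$, the three variables lie on the same side of each of $\pm b$, at distance at least $d/2$. On $M\setminus K$ we therefore have $h_0=0$ and $1-|\psi|\ge d/(2b)$. On $M^c\setminus K$ we have $\psi=\operatorname{sign}G_\theta$ and $h_0=d\operatorname{sign}G_\theta$. In both cases $F\le D$.

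If $D\le d\min\{1/2,1/(4b)\}$, these facts give $\ell(x,h)\ge cFd$. Otherwise $Fd\le CD^2$. Since $\Gamma\le d/(6\tau)$ outside $K$,
$$\mathbb E[F\Gamma\mathbf 1_{K^c}]\le\frac C\tau\,\mathbb E[\ell(x,h)+D^2]\le\frac{C\epsilon}\tau\le C\tau^2.\qquad∎$$

*Proof of the lower bound.* We compare the steering needed to keep the mixing types indifferent with the steering available. Since $\zeta$ is independent of $\mathcal F_\theta$,
$$\mathbb E[h\zeta\mathbf 1_M]=m\sqrt Y-\kappa\,\mathbb E\big[(s-\mathbb E[s\mid\mathcal F_\theta])\,\zeta\mathbf 1_M\big].$$
Lemma 6, (R2) and Cauchy–Schwarz give
$$\sqrt{Ym}\le\kappa\sqrt{P_{22}(\theta)}+C\tau^2.\tag{5}$$

By (R3), $\sqrt{Q_{22}(\theta)}=\mathbb E[x\xi]$. This expectation is unchanged if we subtract $\mathbb E[x\mid\mathcal F_\theta]$ from $x$ on $M$, and $\operatorname{sign}G_\theta$ on $M^c$. The same three tools give
$$\sqrt{Q_{22}(\theta)}\le\sqrt{Xm}+C\tau^2.\tag{6}$$

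For the second player, (6) reads $\sqrt{P_{22}(\theta)}\le\sqrt{Ym'}+C\tau^2$. Insert this into (5) and divide by $\sqrt Y\ge c\tau$. Doing the same with the players exchanged, we obtain
$$\sqrt m\le\kappa\sqrt{m'}+C\tau,\qquad \sqrt{m'}\le\kappa\sqrt m+C\tau .$$
Adding these and using $m,m'\ge c$ yields $1-\kappa\le C\tau=CL\epsilon^{1/3}$. Hence $\epsilon\ge c(1+\rho)^3$. Together with Sections B.1 and B.2, this proves Theorem 2. ∎
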